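# A Nearly Tight Black-Box Lower Bound for Vertex-Ranked Limsup-Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinert showed that a vertex-ranked limsup-game with $n$ vertices and a prefix-independent qualitative winning condition can be solved by repeatedly calling a solver for that condition. His method takes $O(n)$ calls if the solver returns winning regions, and $O(n^2)$ calls if it only decides the winner. We show that the first bound is optimal up to a polylogarithmic factor among black-box algorithms with queries of linear size. More generally, every algorithm that accesses the condition only through the solver must, in the worst case, submit arenas with $\Omega(n^2/\log^{10} n)$ vertices in total. This holds for adaptive randomized algorithms that may submit arbitrary arenas, and already for Muller conditions, two ranks, and out-degree three.

We also improve the second bound to $O(n^{3/2})$, and to the nearly optimal $O(n\log n)$ if a fresh initial vertex may be added to a sub-arena.

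## 1 Introduction

Vertex-ranked games were introduced by Weinert [1] as targets for reductions between quantitative games. Such a game consists of an arena, a qualitative winning condition, and a rank for each vertex. A play that violates the condition has infinite cost. Any other play costs the largest rank that it visits (in a sup-game) or that it visits infinitely often (in a limsup-game).

These games are useful because a solver for the qualitative condition can be reused without knowing how it works. For sup-games with a given bound on the cost, one call suffices [1, Theorem 5]. For limsup-games with $n$ vertices and a prefix-independent condition, the running time of the solver is multiplied by $O(n^2)$ [1, Theorem 8]. The algorithm follows the classical iteration for Büchi games [2]: it computes $O(n)$ winning regions, each by up to $n$ calls to a decision procedure. The only lower bound given in [1] is that limsup-games are at least as hard as the underlying qualitative games. This leaves open whether they, too, can be solved with a constant or logarithmic overhead.

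Lower bounds are known in neighboring models. Finding a fixed point of an unknown monotone function on the $n$-dimensional Boolean cube takes $\Theta(n)$ evaluations [3], and evaluating two nested fixed points takes $\Omega(n^2/\log n)$ evaluations [4] (see also [5]). For parity games, there are lower bounds on reductions to safety games via separating automata [6].

These results do not answer our question, for two reasons. First, the function iterated here is not an arbitrary monotone function, as it has to arise from a game on $n$ vertices. Second, a call to a game solver is much stronger than one evaluation of that function. An algorithm may inspect the arena, copy parts of it, connect the copies by cycles, and thus have the solver carry out many rounds of an iteration at once. To our knowledge, no nontrivial lower bound was known for such algorithms.

**Contributions.** We determine the overhead up to a polylogarithmic factor for *black-box algorithms*. These know the arena and the ranks, but learn about the winning condition only by submitting arenas of their choice to the solver.

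Our main result is that every such algorithm has to submit $\Omega(n^2/\log^{10}n)$ vertices in total in the worst case, even if it is randomized and receives entire winning regions (Theorem 7). Moreover, polynomially many small queries do not help. Hence, if solving an arena with $m$ vertices costs $m^\alpha$ for a fixed $\alpha\geq 1$, then solving limsup-games in this way costs $n^{\alpha+1}$ up to polylogarithmic factors.

For solvers that only decide the winner, we lower the number of calls from $O(n^2)$ to $O(n^{3/2})$ under the hypotheses of [1], and to $O(n\log n)$ if one may add a fresh initial vertex (Theorem 10).

The lower bound hides a long chain that has to be discovered one element at a time, a scheme familiar from lower bounds for local search [7]. In our arena, one player writes a word while the other stores and challenges small parts of it, as in simulations of alternating machines [8]. Two further ingredients are needed. We pack the chain into an arena so that every step involves a large part of the arena, and we show that no wiring of a query lets many steps share the same vertices.

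After fixing notation in Section 2, we construct the games in Section 3 and prove the lower bound in Section 4. Section 5 contains the upper bounds.

## 2 Preliminaries

We first recall vertex-ranked games and then define the model of computation.

### 2.1 Vertex-Ranked Games

An *arena* $\mathcal A=(V,V_0,V_1,E,v_I)$ is a finite directed graph without dead ends, together with a partition of its vertices between Player 0 (she) and Player 1 (he), and an initial vertex. Plays, strategies, and attractors $\mathrm{Attr}_i$ are defined as usual, and we allow plays to start at any vertex. A *sub-arena* is obtained by deleting vertices and edges and choosing any remaining vertex as the initial one.

A condition $\mathrm{Win}\subseteq V^\omega$ is *prefix-independent* if adding or removing a finite prefix does not affect membership. It is a *Muller condition* if membership of $\rho$ depends only on the set $\inf(\rho)$ of vertices occurring infinitely often. All conditions in this work are prefix-independent and Borel, so all games are determined [9].

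We use two standard facts. First, by prefix-independence, a play consistent with a player's winning strategy never leaves that player's winning region. Second, for a *Rabin condition*, Player 0 has one positional strategy that wins from her whole winning region [10, 11]. Here, a Rabin condition is a finite disjunction of conditions of the form "visit $F$ finitely often and $G$ infinitely often".

Given $\mathrm{rk}\colon V\to\mathbb N$, the *vertex-ranked limsup-game* assigns to a play $v_0v_1\cdots$ the cost $\limsup_j \mathrm{rk}(v_j)$ if the play is in $\mathrm{Win}$, and $\infty$ otherwise. Player 0 *wins with respect to* $b$ if she has a strategy under which all plays from $v_I$ have cost at most $b$.

### 2.2 Black-Box Algorithms

A *query* is an arbitrary arena with vertex set $U$, together with a partial labeling $\lambda\colon U\to V$ such that every cycle contains a labeled vertex. Its *size* is $|U|$; edges are not counted. Each play $\rho$ of the query yields a sequence of labels $\lambda(\rho)\in V^\omega$.

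A *region solver* returns the set of vertices from which Player 0 can enforce $\lambda(\rho)\in\mathrm{Win}$. A *decision solver* only reports whether this set contains the initial vertex of the query.

A *black-box algorithm* receives $\mathcal A$, $\mathrm{rk}$, and $b$, and has to decide whether Player 0 wins with respect to $b$. It accesses $\mathrm{Win}$ only through a solver. It may choose its queries adaptively, use randomness, and perform unlimited computation between queries.

Sub-arenas and products with memory structures are queries. A solver for vertex-ranked sup-games with respect to a bound would add no power: a call to it amounts to removing an attractor and making one query on the remainder [1, Theorem 5].

## 3 Chain Games

Fix an integer $c\geq1$. For a sufficiently large integer $k$, let
$$
d=(c+1)k,\qquad r=k+\lceil\log_2(6dk)\rceil,\qquad \ell=4k+dr,\qquad T=2^k-1 .
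$$
Then $k<r\leq 2k$ and $\ell\leq 3dk$, and therefore $\ell\, 2^{k-r}\leq 1/2$. Constants in asymptotic notation may depend on $c$. In particular, $\ell=\Theta(k^2)$ and $2^r=\Theta(k^22^k)$.

### 3.1 Chains

For $0\leq t\leq T$, let $\langle t\rangle$ be the $k$-bit representation of $t$, most significant bit first. A *block for $t$* is a word
$$
\langle t\rangle\langle t\rangle\, z\,\langle t\rangle\langle t\rangle\qquad\text{with } z\in\{0,1\}^{dr}.
$$
It has length $\ell$. We call $z$ its *payload* and the other letters its *tag letters*.

Two blocks *collide* if they have the same factor of length $r$ at the same offset. A *chain* is a sequence $x_0,\dots,x_T$ of pairwise non-colliding blocks, where $x_t$ is a block for $t$ and $x_0=0^\ell$.

**Lemma 1.** *Let $1\le t\le T$ and let $x_0,\dots,x_{t-1}$ be blocks for $0,\dots,t-1$. At most half of the blocks for $t$ collide with one of them.*

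*Proof.* Choose the payload uniformly and fix an offset. The factor of length $r$ at this offset consists of $j$ consecutive tag letters and $r-j$ payload letters, for some $j\geq0$.

If $j\geq k$, the tag letters determine $t$, so there is no collision at this offset. Otherwise, they are $j$ distinct bits of $\langle t\rangle$. At most $2^{k-j}$ earlier blocks agree with them, and each of these agrees with the payload letters with probability $2^{j-r}$. Summing over all offsets bounds the probability of a collision by $\ell\,2^{k-r}\leq1/2$. ∎

A *random chain* is obtained by choosing each $x_t$, for $t\geq1$, uniformly among the blocks for $t$ that collide with no earlier block. By Lemma 1 and averaging, for all $t<s$ and every block $x$,
$$
\Pr[\,x_s=x \mid x_0,\dots,x_t\,]\leq 2^{1-dr}. \tag{1}
$$

We arrange two blocks on a cycle. The *positions* are the elements of $\mathbb Z_{2\ell}$. Positions $0,\dots,\ell-1$ form *half* $0$, and the others form *half* $1$.

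A *link* is a triple $e=(t,x,y)$, where $1\leq t\leq T$, $x$ is a block for $t-1$, and $y$ is a block for $t$. Its *side* is $p=t\bmod 2$. Its *word* is the cyclic word that carries $x$ in half $1-p$ and $y$ in half $p$.

The links of a chain are $e_t=(t,x_{t-1},x_t)$. Thus, $e_t$ and $e_{t+1}$ lie on different sides, and their words carry $x_t$ in the same half.

**Lemma 2.** *If $e_s$ and $e_t$ are distinct links of a chain on the same side, then their words differ on every interval of $r$ consecutive positions.*

*Proof.* For an interval within one half, this holds because the blocks of a chain do not collide.

An interval that meets both halves contains only tag letters, as $r\leq2k$. In the word of $e_t$, its first $k$ letters are the $j$ lowest bits of $t-\beta$, followed by the $k-j$ highest bits of $t-\beta'$. Here, $j$ and $\beta,\beta'\in\{0,1\}$ depend only on the interval and the side. The $j$ lowest bits of $t-\beta$ determine those of $t-\beta'$. Hence, these $k$ letters determine $t$. ∎

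### 3.2 The Arena and Its Winning Conditions

In our arena, Player 0 writes a cyclic word letter by letter. A vertex stores a window of recent letters and one more letter, which is selected by Player 1.

Formally, the vertices of $\mathcal A$ are tuples $(p,i,w,\pi)$ with a *side* $p\in\{0,1\}$, a *position* $i$, a binary word $w$ called the *window*, and a *pin* $\pi\in(\mathbb Z_{2\ell}\times\{0,1\})\cup\{\bot\}$. There are three kinds of vertices. Below, $a$ denotes a single letter.

- A *writing vertex* $(p,i,w,\pi)$ has $|w|=r$ and $\pi\neq\bot$. It belongs to Player 0 and has the successors $(p,i,w0,\pi)$ and $(p,i,w1,\pi)$.
- A *checking vertex* $(p,i,aw,\pi)$ has $|w|=r$ and $\pi\neq\bot$. It belongs to Player 1, who has the following moves.
  - He may *keep* the pin by moving to $(p,i+1,w,\pi)$.
  - He may *replace* it by moving to $(p,i+1,w,(i,a))$.
  - He may *challenge* by moving to $(1-p,i,aw,\bot)$, provided that the positions $i,\dots,i+r$ lie in half $1-p$ and $(p,aw)\neq(1,0^{r+1})$.
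- An *entry vertex* $(p,i,aw,\bot)$ has $|w|=r$. It belongs to Player 1 and has the single successor $(p,i+1,w,(i,a))$.

Entry vertices have rank $1$, and all other vertices have rank $0$. The initial vertex is $v_I=(1,\ell,1^r,(\ell,1))$. The arena does not depend on a chain, its out-degree is at most three, and its number of vertices is
$$
n=4\ell(12\ell+2)2^r=\Theta(k^62^k).
$$

For a link $e$, let $D(e)$ be the set of vertices $(p,i,w,\pi)$ that *agree* with $e$. This means that $p$ is the side of $e$, that the word of $e$ has the factor $w$ starting at position $i$, and that it has the letter $a$ at position $j$ if $\pi=(j,a)$.

The link $e$ *accepts* $\rho\in V^\omega$ if $\inf(\rho)\subseteq D(e)$ and $\inf(\rho)$ contains a vertex of every position. For a set $K$ of links, we define the Muller condition
$$
\mathrm{Win}(K)=\{\rho \mid \inf(\rho)\text{ meets both sides, or some } e\in K \text{ accepts }\rho\}.
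$$

Now fix a chain. For $0\leq t\leq T$, let $L_t$ be the set of all links *except* those of the form $(s,x_{s-1},y)$ with $s\leq t$ and $y\neq x_s$. For $t<T$, obtain $L_t^-$ from $L_t$ by removing all links of the form $(t+1,x_t,y)$. Both sets depend only on $x_0,\dots,x_t$, and
$$
L_{t+1}=L_t^-\cup\{e_{t+1}\}\subseteq L_t .
$$
Our two instances are given by
$$
L^{\mathrm{yes}}=L_T\qquad\text{and}\qquad L^{\mathrm{no}}=L_T\setminus\{e_T\}.
$$

Both sets contain every link whose first block is not on the chain. These links are of no use to Player 0 in the limsup-game. Their purpose is to hide the chain from the solver.

**Lemma 3.** *For every chain, Player 0 wins the limsup-game on $\mathcal A$ with respect to $0$ under $\mathrm{Win}(L^{\mathrm{yes}})$, but not under $\mathrm{Win}(L^{\mathrm{no}})$.*

*Proof.* First, consider $L^{\mathrm{yes}}$. We show by induction on $t$ that Player 0 can ensure cost $0$ from every vertex of $D(e_t)$. This suffices, as $v_I\in D(e_T)$.

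She always writes the next letter of the word of $e_t$. If Player 1 never challenges, the play stays in $D(e_t)$, is accepted by $e_t$, and visits at most one entry vertex. If he challenges, then the window lies in the half carrying $x_{t-1}$. This is impossible for $t=1$, as $x_0=0^\ell$. For $t>1$, the challenge leads to $D(e_{t-1})$, where the induction hypothesis applies.

Now consider $L^{\mathrm{no}}$ and let $Z=D(e_1)\cup\dots\cup D(e_{T-1})$. By Lemma 2, we have $v_I\notin Z$. We claim that Player 1 can keep the play outside $Z$ without challenging.

Moves from writing vertices and entry vertices forget no stored letter, so they do not lead into $Z$ from outside. Consider a checking vertex $(p,i,aw,\pi)\notin Z$. By Lemma 2, at most one of $e_1,\dots,e_{T-1}$ lies on side $p$ and has the factor $w$ at position $i+1$. If there is none, he keeps the pin. If there is one, its word disagrees with $(i,a)$ or with $\pi$. He replaces the pin in the former case and keeps it otherwise. This proves the claim.

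Let Player 1 challenge whenever a challenge is available and leads outside $Z$, and let him move as above otherwise. A play with infinitely many challenges has cost at least $1$. So consider a play with finitely many challenges, and suppose that it is in $\mathrm{Win}(L^{\mathrm{no}})$. It eventually stays on one side, and hence it is accepted by some link $e=(t,x,y)\in L^{\mathrm{no}}$.

Every factor of $x$ of length $r+1$ then appears as the window of a checking vertex at which Player 1 does not challenge. Either the challenge is unavailable and the factor is $0^{r+1}$, or the challenge leads into $Z$. In both cases, the factor occurs at the same offset in some block $x_s$ of the chain.

Consecutive factors overlap in $r$ letters and the blocks of the chain do not collide, so $s$ is the same for all factors. Thus $x=x_s$, and the tag letters give $s=t-1$. As $e\in L^{\mathrm{no}}$, we obtain $e=e_t$ and $t<T$. The play therefore visits $Z$, a contradiction. Hence, it has cost $\infty$. ∎

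## 4 The Lower Bound

We show that a query of size $m$ reveals only $O(m/2^r)$ further blocks of a random chain. We first study how the answer to a query depends on the set of links.

### 4.1 Winning Regions of Queries

Fix a query with vertex set $U$ and size $m$. Let $R(K)\subseteq U$ be the winning region of Player 0 under $\mathrm{Win}(K)$. It is monotone in $K$. We say that a link accepts a play of the query if it accepts its sequence of labels.

The first lemma says that a link matters only if the vertices it wins for Player 0 spell out its word.

**Lemma 4.** *If $R(K\cup\{e\})\neq R(K)$, then for every position $i$, some vertex of $R(K\cup\{e\})\setminus R(K)$ is labeled by an element of $D(e)$ with position $i$.*

*Proof.* Start at a vertex of the difference. Let Player 0 follow a winning strategy for $\mathrm{Win}(K\cup\{e\})$, and let Player 1 follow a winning strategy against $\mathrm{Win}(K)$. The resulting play stays in the difference. Its sequence of labels lies in $\mathrm{Win}(K\cup\{e\})\setminus\mathrm{Win}(K)$, so $e$ accepts it. ∎

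The second lemma says that a winning region can be certified by few links, and separately for the two sides. Let $K$ be a set of links on side $p$. We say that $K$ *$p$-supports* a set $Y\subseteq U$ if, from every vertex of $Y$, Player 0 has a strategy under which every play

- stays in $Y$, and
- has infinitely many labels from side $1-p$ or is accepted by a link in $K$.

**Lemma 5.**

1. *For every set $K$ of links and each side $p$, the set $R(K)$ is $p$-supported by a set of at most $2\ell m$ links from $K$.*
2. *If $K_0$ $0$-supports $Y$ and $K_1$ $1$-supports $Y$, then $Y\subseteq R(K_0\cup K_1)$.*

*Proof.* (1) Let $Y=R(K)$, which we may assume to be nonempty, and let $K'$ consist of the links of $K$ on side $p$. The set $Y$ induces a sub-arena that Player 1 cannot leave. The winning strategies of Player 0 show that $K'$ $p$-supports $Y$. It remains to thin out $K'$.

Take the product of this sub-arena with a counter $j\in\mathbb Z_{2\ell}$ that is incremented upon leaving a vertex whose label has position $j$. All positions occur infinitely often if and only if the counter is incremented infinitely often. Hence, on the product, "infinitely many labels from side $1-p$, or accepted by a link in $K'$" is a Rabin condition. Player 0 wins it from all of the at most $2\ell m$ vertices, and she does so with one positional strategy $\sigma$.

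Restrict the product to the edges consistent with $\sigma$, and delete the vertices labeled from side $1-p$. Let $C$ be a strongly connected component of the resulting graph that contains a cycle. Some play consistent with $\sigma$ visits exactly the vertices of $C$ infinitely often. It is accepted by some $e_C\in K'$, so all labels in $C$ belong to $D(e_C)$.

Now take any play consistent with $\sigma$ that has only finitely many labels from side $1-p$. It eventually stays in such a component $C$. It also sees every position infinitely often, because some link accepts it. Hence, $e_C$ accepts it. The at most $2\ell m$ links $e_C$ therefore $p$-support $Y$.

(2) Player 0 begins with her strategy for $K_0$. Whenever she is following a strategy for $K_p$ and reaches a vertex labeled from side $1-p$, she starts her strategy for $K_{1-p}$ from that vertex. The play stays in $Y$.

If she switches infinitely often, both sides occur infinitely often. Otherwise, she eventually follows one strategy for some $K_p$ and sees no further label from side $1-p$. Then a link in $K_p$ accepts the play. ∎

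### 4.2 Answering Queries from a Prefix of the Chain

Let $B=2^{r-1}$. The next lemma is the core of the proof. With high probability, either the answer to a query can be predicted from the known prefix of the chain, or revealing one more block removes at least $B$ vertices from a decreasing sequence of winning regions.

**Lemma 6.** *Let $t\leq T-2$. Fix the blocks $x_0,\dots,x_t$ of a random chain and a query of size $m\leq n^c$. There is a set $Y$, depending only on these data, such that with conditional probability at least $1-3\cdot2^{-d}$ one of the following holds:*

- *(a) $|R(L_t)\setminus R(L_{t+1})|\geq B$;*
- *(b) $R(L^{\mathrm{yes}})=R(L^{\mathrm{no}})=Y$.*

*Proof.* For every block $y$ for $t+1$, let
$$
R_y=R\bigl(L_t^-\cup\{(t+1,x_t,y)\}\bigr)\subseteq R(L_t).
$$
Thus $R(L_{t+1})=R_{x_{t+1}}$. Call $y$ *light* if $|R(L_t)\setminus R_y|<B$. If no block is light, then (a) always holds. Otherwise, choose a light block $y_0$ that minimizes $|R_{y_0}|$, and put
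$$
K=L_t^-\cup\{(t+1,x_t,y_0)\},\qquad Y=R(K)=R_{y_0}.
$$

*Step 1: Few light blocks yield a region other than $Y$.* Let $y$ be light with $R_y\neq Y$, and let $e=(t+1,x_t,y)$. By minimality, $R_y\not\subseteq Y$, and hence $R(K\cup\{e\})\neq R(K)$.

Split the payload of $y$ into $d$ pieces of length $r$, and apply Lemma 4 to the positions at which these pieces start. Since $R(K\cup\{e\})\subseteq R(L_t)$, each piece is a prefix of the window of the label of some vertex in $R(L_t)\setminus Y$. This set does not depend on $y$ and has fewer than $B$ elements. So there are at most $B^d=2^{dr-d}$ such blocks $y$. By (1),
$$
\Pr[\,x_{t+1}\text{ is light and }R(L_{t+1})\neq Y\,]\leq 2\cdot2^{-d}.
$$

*Step 2: The rest of the chain is unlikely to affect $Y$.* By the definition of the sets of links,
$$
\text{every link in } L_{t+1}\setminus L^{\mathrm{no}} \text{ has the form } (s,x_{s-1},y) \text{ with } s\geq t+2. \tag{2}
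$$
Let $p=(t+1)\bmod 2$. We certify $Y$ on the two sides using different information.

For side $1-p$, apply Lemma 5(1) to $K$. We obtain a set $K_{1-p}$ of at most $2\ell m$ links that $(1-p)$-supports $Y$. Since $(t+1,x_t,y_0)$ lies on side $p$, we have $K_{1-p}\subseteq L_t^-\subseteq L_{t+1}$. The set $K_{1-p}$ is chosen as a function of $x_0,\dots,x_t$ only, whereas the indices in (2) satisfy $s-1>t$. By (1), each of its links is therefore missing from $L^{\mathrm{no}}$ with probability at most $2^{1-dr}$.

For side $p$, condition further on any value of $x_{t+1}$ with $R(L_{t+1})=Y$, and apply Lemma 5(1) to $L_{t+1}$. We obtain a set $K_p\subseteq L_{t+1}$ of at most $2\ell m$ links that $p$-supports $Y$. This set may depend on $x_{t+1}$. However, a link on side $p$ of the form in (2) has $s\geq t+3$ by parity, so $s-1>t+1$. Again by (1), each link of $K_p$ is missing from $L^{\mathrm{no}}$ with probability at most $2^{1-dr}$.

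Consequently, the probability that $R(L_{t+1})=Y$ but $K_0\cup K_1\not\subseteq L^{\mathrm{no}}$ is at most $4\ell m\cdot2^{1-dr}$. For large $k$, this is at most $2^{-d}$.

Finally, suppose that neither of the two unlikely events occurs and that (a) fails. Then $x_{t+1}$ is light, so $R(L_{t+1})=Y$ and $K_0\cup K_1\subseteq L^{\mathrm{no}}$. Lemma 5(2) and monotonicity give
$$
Y\subseteq R(K_0\cup K_1)\subseteq R(L^{\mathrm{no}})\subseteq R(L^{\mathrm{yes}})\subseteq R(L_{t+1})=Y,
$$
which is (b). ∎

We can now prove the main result.

**Theorem 7.** *For every integer $c\geq1$, there are a constant $\gamma>0$ and, for infinitely many $n$, an arena with $n$ vertices, out-degree at most three, and ranks in $\{0,1\}$ with the following property.*

*Consider a randomized black-box algorithm with a region solver. Suppose that, for every Muller condition on this arena, its queries have total size at most $n^c$ and it decides correctly with probability at least $2/3$ whether Player 0 wins with respect to $0$. Then, in some run for some Muller condition, its queries of size at least $\gamma n/\log^4n$ have total size at least $\gamma n^2/\log^{10}n$.*

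*Proof.* We use the arena $\mathcal A$. Call a query *large* if its size is at least $B$, and let $S=2^{k-2}B$. We have
$$
B=\Theta(n/\log^4n)\qquad\text{and}\qquad S=\Theta(n^2/\log^{10}n).
$$
Towards a contradiction, assume that the large queries have total size at most $S$ in every run.

Fix the random choices of the algorithm and draw a random chain. We simulate the algorithm while maintaining a counter $t$, initially $0$, such that exactly $x_0,\dots,x_t$ have been revealed. We stop the simulation if the next query would exceed one of the budgets $n^c$ and $S$.

To answer a query, we make an *attempt*: we compute the set $Y$ from Lemma 6 for this query and the current $t$, and proceed as follows.

- If the query is not large, we answer $Y$ and reveal nothing. Note that (a) cannot hold in this case.
- If the query is large, we reveal $x_{t+1}$, check whether (a) holds, and increment $t$. If (a) does not hold, we answer $Y$. Otherwise, we make another attempt for the same query.

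The sets $R(L_t)$ of a fixed query decrease with $t$. Hence, for a large query of size $m$, case (a) occurs at most $m/B$ times, and the counter grows by at most $1+m/B\leq 2m/B$. The counter thus never exceeds $2S/B=2^{k-1}\leq T-2$, so Lemma 6 is always applicable. Moreover, a query of size $m$ causes at most $m$ attempts, so there are at most $n^c$ attempts in total.

An attempt *fails* if neither (a) nor (b) holds. Whether the $j$-th attempt takes place with counter value $t$, and for which query, is determined by $x_0,\dots,x_t$. By Lemma 6, the $j$-th attempt therefore takes place and fails with probability at most $3\cdot 2^{-d}$. The probability that any attempt fails is at most
$$
3n^c2^{-d}=O(k^{6c}2^{-k})=o(1).
$$

If no attempt fails, every answer given is correct for both $\mathrm{Win}(L^{\mathrm{yes}})$ and $\mathrm{Win}(L^{\mathrm{no}})$. The simulation then coincides with the actual runs for both conditions, and in particular it is not stopped early. The two runs have the same output, so one of them is wrong by Lemma 3.

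Averaging over the chain and the random choices of the algorithm, the two error probabilities sum to at least $1-o(1)$. By assumption, they sum to at most $2/3$. This is a contradiction for large $k$. ∎

**Corollary 8.** *The following worst-case bounds hold, for infinitely many $n$, for black-box algorithms that solve limsup-games with $n$ vertices and Muller conditions with error probability at most $1/3$. They hold for both kinds of solvers.*

1. *The total size of the queries is $\Omega(n^2/\log^{10}n)$.*
2. *If all queries have size $O(n)$, then their number is $\Omega(n/\log^{10}n)$.*
3. *If a query of size $m$ is charged $m^\alpha$ for a fixed $\alpha\geq1$, then the total charge is $\Omega(n^{\alpha+1}/\log^{4\alpha+6}n)$.*

*Proof.* For (3), take $c=\lceil\alpha\rceil+1$. If the total size exceeds $n^c$ in some run, then so does the total charge. Otherwise, Theorem 7 yields a run with total charge at least $(\gamma n/\log^4n)^{\alpha-1}\cdot\gamma n^2/\log^{10}n$. Item (1) is the case $\alpha=1$, and it implies (2). ∎

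The corollary also limits translations between the two kinds of vertex-ranked games. Suppose that a memory structure $\mathcal M$, ranks on $\mathcal A\times\mathcal M$, and a bound are chosen independently of the Muller condition. Suppose also that the resulting sup-game over the same condition always has the same winner as the limsup-game. Then one query of size at most $n|\mathcal M|$ solves the latter, so $|\mathcal M|=\Omega(n/\log^{10}n)$ in the worst case.

## 5 Upper Bounds

We now show that Corollary 8 is nearly tight for both kinds of solvers. Fix an arbitrary limsup-game with $n$ vertices and a prefix-independent Borel condition $\mathrm{Win}$. Let $W_b$ be the set of vertices from which Player 0 can ensure cost at most $b$.

For a set $X\subseteq W_b$ with $X=\mathrm{Attr}_0(X)$, let $G$ be the sub-arena induced by $V\setminus X$. Obtain $H$ from $G$ by removing the attractor of Player 1, computed in $G$, to the vertices of rank greater than $b$. Let $N$ be the winning region of Player 0 in $H$ under $\mathrm{Win}$, with $N=\emptyset$ if $H$ is empty.

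The following lemma underlies the algorithm in [1]. We include a proof for completeness.

**Lemma 9.** *We have $\mathrm{Attr}_0(X\cup N)\subseteq W_b$. If $N=\emptyset$, then $X=W_b$.*

*Proof.* From $N$, Player 0 follows her winning strategy in $H$. Player 1 can leave $H$ only by moving to $X\subseteq W_b$. If he never does, the play is in $\mathrm{Win}$ and visits no rank greater than $b$. Since costs do not depend on finite prefixes, the first claim follows.

Now let $N=\emptyset$. Player 0 cannot leave $G$, and Player 1 stays in $G$ as follows. Outside $H$, he attracts the play to a vertex of rank greater than $b$, and from there he moves to any successor in $G$. Whenever the play enters $H$, he starts a strategy that wins against $\mathrm{Win}$ in $H$. The play either visits ranks greater than $b$ infinitely often, or eventually stays in $H$ and violates $\mathrm{Win}$. ∎

Thus, we can compute $W_b$ by adding vertices of $N$ to $X$, closing $X$ under $\mathrm{Attr}_0$, and repeating until $N$ is empty. The three items below differ in how they find vertices of $N$. The first is essentially the algorithm from [1]. The third treats vertices of small and large out-degree separately, an idea used by Chatterjee and Henzinger for Büchi games [12].

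**Theorem 10.** *For limsup-games with $n$ vertices and a prefix-independent Borel condition, there are deterministic black-box algorithms that*

1. *compute the optimal cost from every vertex with at most $2n$ calls to a region solver, all on sub-arenas;*
2. *compute the optimal cost from every vertex with $O(n\log n)$ calls to a decision solver, each on a sub-arena extended by one fresh initial vertex;*
3. *compute $W_b$ for a given $b$ with $O(n^{3/2})$ calls to a decision solver, all on sub-arenas.*

*Proof.* (1) Start with $X=\emptyset$ and let $b$ run through the ranks in increasing order. As the sets $W_b$ grow with $b$, we keep $X$ when $b$ increases. Each round computes $N$ with one call, and then either enlarges $X$ or finishes the current rank. Hence, there are at most $2n$ rounds. The optimal cost from $v$ is the least rank $b$ with $v\in W_b$, or $\infty$ if there is none.

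(2) Proceed as in (1), but find only one vertex of $N$ per round. To test whether a nonempty set $C$ of vertices of $H$ meets $N$, add to $H$ a fresh initial vertex of Player 0 whose successors are the vertices in $C$. One call thus tests whether $N$ is empty. If it is not, a binary search finds a vertex of $N$ with $\lceil\log_2n\rceil$ further calls.

(3) We first make two observations. The successors in $H$ of a vertex of Player 1 in $H$ are exactly its successors outside $X$. Also, a vertex leaves $H$ only by entering $X$. Indeed, when $X$ grows, the remaining vertices of Player 0 lose no successor, so she can still keep the play in what remains of the old $H$.

The algorithm maintains marks on vertices, initially none. As long as possible, it picks an unmarked vertex of $H$ that belongs to Player 0 or has at most $\sqrt n$ successors in $H$, and asks whether this vertex is in $N$. If so, it adds the vertex to $X$. If not, it marks the vertex. A vertex of Player 1 loses its mark whenever one of its successors enters $X$. Hence, each vertex is picked at most $\sqrt n$ times.

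If no vertex can be picked, the algorithm performs a *full round*: it computes $N$ with at most $n$ calls. It stops if $N$ is empty, and otherwise adds $N$ to $X$ and continues.

We claim that a nonempty $N$ contains an unmarked vertex. Suppose not, and consider the moment at which the most recent of the marks on $N$ was placed, say on $v$. At that moment, all of $N$ was already in $H$, and no vertex of Player 1 in $N$ has lost a successor since. So the current winning strategy of Player 0, which stays in $N$, was already winning from $v$. This contradicts the marking of $v$.

In a full round, such an unmarked vertex belongs to Player 1 and has more than $\sqrt n$ successors in $H$, all of which lie in $N$. Hence, there are at most $\sqrt n+1$ full rounds, and the total number of calls is $O(n^{3/2})$. ∎

Item (3) uses only sub-arenas, prefix-independence, and the determinacy of the games on those sub-arenas. It therefore applies to every class of games covered by [1, Theorem 8].

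## 6 Conclusion

For black-box algorithms, the two kinds of vertex-ranked games differ by a nearly linear factor. A sup-game is solved with respect to a bound by one call to a qualitative solver. A limsup-game with a prefix-independent condition can require $\Omega(n/\log^{10}n)$ calls on arenas of linear size, and $O(n\log n)$ such calls always suffice. Larger queries cannot bring the total size below $\Omega(n^2/\log^{10}n)$.

The lower bound concerns methods that work for all prefix-independent conditions alike. It does not restrict algorithms that inspect or modify the condition. For parity conditions, for example, a bound on the ranks can be absorbed into one additional priority.

Two questions remain open. First, we have not determined the exact polylogarithmic factor. Second, if the solver only decides the winner and accepts only sub-arenas, our bounds place the number of calls between $\Omega(n/\log^{10}n)$ and $O(n^{3/2})$.
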